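# On the limits of M-quantiles and center-outward quantiles for outlier detection in multivariate data

Claude

*Autonomous unpublished manuscript*

**Abstract.** M-quantiles and center-outward quantiles both invert the gradient of a convex function, and both declare a point an outlier when that gradient is large. Chakroborty, Iyer and Trindade found numerically that the first method fails on spiral- and square-shaped data, and predicted difficulties for the second. In this article we determine what can be achieved with *any* convex function. Up to approximation, the possible outlier regions are exactly the sets swept out by outward normal half-lines of a convex body. For the wider class of all monotone maps we prove a Neyman–Pearson lemma in which the likelihood ratio is replaced by a ratio of integrals over half-lines. For data on a spherical shell we find the most powerful rule in every dimension, and it is not spherically symmetric. On a spiral with $N$ turns, however thin, no rule has power exceeding its false alarm rate by more than $11/\sqrt N$. Finally, data near a plane curve can be consistently separated from a background by the norm of a monotone map if the total absolute curvature is below $\pi$, and cannot if it is above $\pi$.

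## 1. Introduction

Outlier detection on the real line is usually carried out with quantiles: an observation is suspect when the signed distribution function, which takes values in $[-1,1]$, is large there in absolute value. Two prominent extensions of this rule to $\mathbb R^d$ start from the fact that a distribution function is the derivative of a convex function.

The first is due to Chaudhuri [6] and Koltchinskii [17]. In the terminology of Chakroborty, Iyer and Trindade [5], the *K-function* and *K-transform* of a distribution $\mu$ are

$$f_\mu(x)=\int(\|x-y\|-\|y\|)\,\mu(dy),\qquad \nabla f_\mu(x)=\int\frac{x-y}{\|x-y\|}\,\mu(dy).$$

The inverse of the K-transform is the geometric quantile, or M-quantile, and [4] proposed to flag $x$ when $\|\nabla f_\mu(x)\|$ exceeds a threshold. The second extension [8, 13] uses instead the gradient of a convex function that transports $\mu$ to a reference distribution on the unit ball. Its inverse is the center-outward quantile. The two are compared in [14]. Transport regions are now also used in conformal prediction [21], where their volume is a central concern [18, 22].

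It was noticed in [7] that the K-transform may rank outliers as more central than inliers. The authors of [5] related this to the fact that, in odd dimensions, the density is a poly-Laplacian of $f_\mu$ (see also [19]). They exhibited the failure on banana-, spiral- and square-shaped data. They also predicted that center-outward contours, being connected, would have trouble with the last two shapes.

This leaves a basic question. Is the failure due to a poor choice of convex function, or does it affect every choice? Connectedness cannot settle the matter. A thickened spiral arc is a topological disk, and every smooth topological disk is the preimage of a round one under a volume-preserving diffeomorphism [2, Proposition A.3].

The closest earlier results that we know of are qualitative. It is shown in [10] that center-outward regions have a weak "lighthouse" convexity, meaning that their exterior is accessible along half-lines. In [9], following work of Wolfson and Urbas, the optimal map from a convex planar domain is shown to be discontinuous if the boundary of the target has an arc of total signed curvature below $-\pi$. Neither result limits how well a region can fit a shape when a small probability of error is allowed. In the other direction, [18] gives a sufficient condition for transport regions to be density level sets.

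This article makes the following contributions.

- We describe all outlier regions that can be obtained by thresholding the norm of a convex gradient (Theorem 3.2).

- For arbitrary inlier and outlier densities $\rho$ and $q$, we show that the largest ratio of power to false alarm rate among monotone rules is the essential supremum of $\int_Lq/\int_L\rho$ over half-lines $L$ (Theorem 3.3).

- We find the optimal rule for data on spherical shells in every dimension (Theorem 3.5) and on a hollow square (Corollary 4.1). On a spiral with many turns, every rule is asymptotically no better than a coin toss (Corollary 4.2). This confirms the prediction of [5], for every reference distribution and every sample size.

- For data near a plane curve, we show that the threshold for consistent detection is total absolute curvature $\pi$ (Theorem 4.3). A banana can therefore be handled by a suitable convex function, while a spiral cannot.

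The main conclusion is that monotonicity itself limits these methods, and that the limit can be computed. Section 2 defines the rules and states the inequality on which our bounds rest. Section 3 gives the results valid in all dimensions, and Section 4 treats planar shapes like those of [5]. All proofs are in the appendices.

Before proceeding, we note the origin of some ideas. Reducing an integral inequality to one-dimensional pieces is familiar from localization [15] and from transport rays [11]. Planar domains whose complement is a union of non-crossing half-lines are the close-to-convex domains of complex analysis [16]. The description of a convex body by normals issuing from its medial axis goes back to [1].

## 2. Monotone Transforms: Definition and Outlier Detection

Throughout, $d\ge2$, $B_r$ is the closed ball of radius $r$ about the origin, and $|E|$ is Lebesgue measure. A Borel map $F:\mathbb R^d\to\mathbb R^d$ is *monotone* if

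$$\langle F(x)-F(y),x-y\rangle\ge0\qquad\text{for all }x,y.$$

We identify a detection rule with its *outlier region* $A$, the set of points that it flags. We consider three classes $\mathcal G\subset\mathcal R\subset\mathcal M$.

- $\mathcal M$ consists of the sets $\{F\notin K\}$, with $F$ monotone and $K$ nonempty, closed and convex.
- $\mathcal R$ consists of the sets $\{\|F\|>r\}$, with $F$ monotone and $r>0$.
- $\mathcal G$ consists of the sets $\{\|\nabla f\|>1\}$, with $f$ smooth and strongly convex.

The K-transform rule and the center-outward rule belong to $\mathcal R$. So do their empirical, entropic and input-convex neural versions, whenever the fitted map is a subgradient of a convex function. The class $\mathcal M$ also contains the $\ell^p$ and affinely standardized versions of [4]. Taking $F(x)=x$ shows that it contains every depth rule with closed convex central regions.

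Our upper bounds hold for every member of $\mathcal M$ or $\mathcal R$. They therefore hold for a rule fitted to data, conditionally on those data. Our lower bounds use convex functions designed for the problem at hand.

We say that $A_n\to A$ if $|(A_n\triangle A)\cap B_R|\to0$ for every $R$, and write $\overline{\mathcal G}$ for the corresponding closure of $\mathcal G$. For integrable $w$, the map $A\mapsto\int_Aw$ is continuous.

**Remark 2.1.** Every member of $\mathcal G$ is the exterior of a center-outward region, of any prescribed order $r\in(0,1)$, for some distribution. Indeed, let $f^*$ be the conjugate of $f$, and put $\varphi(v)=rf^*(v/r)+b(\|v\|)$, where $b$ is smooth and convex, vanishes on $[0,r]$, and tends to infinity at $1$. Then $\nabla\varphi$ is a diffeomorphism of the open unit ball onto $\mathbb R^d$, and $\nabla\varphi(B_r)=\{\|\nabla f\|\le1\}$.

A *half-line* is a set $L=\{x+se:s>0\}$ with $\|e\|=1$, and $\int_L$ denotes integration with respect to length. "Almost every half-line" refers to the product of Lebesgue measure in $x$ and surface measure in $e$. By Fubini's theorem, an integrable function is integrable on almost every half-line.

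The results of the next section depend on the following inequality, which requires no regularity of $F$ or $K$.

**Theorem 2.2 (Half-line inequality).** *Let $w$ be integrable on $\mathbb R^d$. If $\int_Lw\le0$ for almost every half-line $L$, then $\int_Aw\le0$ for every $A\in\mathcal M$.*

The reason is that, after smoothing, $A$ is a disjoint union of half-lines which spread apart as they go to infinity.

## 3. The Outlier Region in Relation to the Distribution

Let inliers have distribution $\mu$ with density $\rho$, and outliers have distribution $\nu$ with density $q$. The *false alarm rate* of $A$ is $\mu(A)$, and its *power* is $\nu(A)$. If $\nu$ is uniform on a large set, maximizing the power amounts to minimizing the volume of the quantile region. The best unrestricted rule then flags the points of low density, which is the benchmark adopted in [5].

The first lemma supplies the rules that attain our bounds. It says that parallel wells of arbitrary depths may be drilled into a ball. Write $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$.

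**Lemma 3.1.** *For every $R>0$ and every Borel function $u:\mathbb R^{d-1}\to\mathbb R$, the set $\{\|x\|>R\}\cup\{x_1>u(x')\}$ belongs to $\overline{\mathcal G}$.*

We next describe all of $\overline{\mathcal G}$. Let $C$ be a convex body with smooth boundary, outer unit normal $\mathbf n$, and positive principal curvatures $\kappa_i$. Let $c(p)$ be the radius of the largest ball in $C$ that touches $\partial C$ at $p$. For a continuous function $\tau\ge-c$ on $\partial C$, put

$$A(C,\tau)=\{p+s\,\mathbf n(p):\ p\in\partial C,\ s>\tau(p)\},$$

and let $\mathcal N$ be the class of these sets. Each normal may thus be flagged from any depth down to the medial axis.

**Theorem 3.2.** *We have $\mathcal G\subset\mathcal N\subset\overline{\mathcal G}$. Moreover, $\{\|F\|>r\}\in\overline{\mathcal G}$ for every $r>0$ and every Borel subgradient $F$ of a finite convex function. For integrable $w$,*

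$$\sup_{A\in\mathcal G}\int_Aw=\sup_C\int_{\partial C}\ \sup_{t\ge-c(p)}\int_t^\infty w(p+s\,\mathbf n(p))\prod_{i=1}^{d-1}(1+s\kappa_i(p))\,ds\,d\sigma(p),\tag{1}$$

*where $\sigma$ is surface measure.*

With $w=q-\lambda\rho$, formula (1) gives the best trade-off between power and false alarms over all convex functions. One chooses a convex body, and then a cutoff on each of its normals. The largest ratio of the two quantities has a simpler form, which is our main general result.

**Theorem 3.3.** *For $\Lambda\ge0$, the following are equivalent.*

1. *$\nu(A)\le\Lambda\mu(A)$ for every $A\in\mathcal M$.*
2. *$\nu(A)\le\Lambda\mu(A)$ for every $A\in\mathcal G$.*
3. *$\int_Lq\le\Lambda\int_L\rho$ for almost every half-line $L$.*

For unrestricted rules the best constant is the essential supremum of $q/\rho$, which is infinite as soon as outliers can fall outside the support of $\mu$. For monotone rules, what matters is how much inlier density lies on the straight paths from the outliers to infinity. The next corollary gives bounds that are useful at every false alarm rate.

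**Corollary 3.4.** *Let $\lambda\ge0$, and let $\chi\ge0$ be integrable with $\int_L(q-\lambda\rho)\le\int_L\chi$ for almost every half-line. Then*

$$\nu(A)\le\lambda\mu(A)+\int_{\mathbb R^d}\chi\qquad\text{for every }A\in\mathcal M.$$

This bound is attained for data on a spherical shell. Suppose that $q(x)-\lambda\rho(x)=\omega(\|x\|)$, where $\lambda>0$, $\omega$ is bounded, and for some $0<r_0<r_1<\infty$,

$$\omega\ge0\text{ and nonincreasing on }[0,r_0),\qquad \omega\le0\text{ on }(r_0,r_1),\qquad \omega\ge0\text{ on }(r_1,\infty).\tag{2}$$

This is the situation when the radial profile of $\rho$ rises and then falls, and $\nu$ is uniform on a ball containing the support of $\mu$. For $0\le b\le r_0$, let

$$H(b)=\int_{-\sqrt{r_0^2-b^2}}^{\sqrt{r_1^2-b^2}}\omega\big(\sqrt{b^2+s^2}\big)\,ds .$$

Let $a$ be the smallest $b$ with $H(b)\le0$, and put

$$W_a=\{\|x\|>r_1\}\cup\Big\{\|x'\|<a,\ x_1>-\sqrt{r_0^2-\|x'\|^2}\Big\}.$$

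**Theorem 3.5.** *Under (2), we have $W_a\in\overline{\mathcal G}$ and*

$$\nu(A)-\lambda\mu(A)\le\nu(W_a)-\lambda\mu(W_a)\qquad\text{for every }A\in\mathcal M.$$

*In particular, no monotone rule with false alarm rate at most $\mu(W_a)$ is more powerful than $W_a$.*

When $a>0$, the optimal quantile region is a cup: a ball with one cylindrical well.

For example, let $\mu$ be uniform on $\{1<\|x\|<R\}$ and let $\nu$ be uniform on the hole $B_1$. Every $a\in(0,1)$ arises from some $\lambda$, so the points $(\mu(W_a),\nu(W_a))$ trace out the best power as a function of the false alarm rate. As $R\downarrow1$, the best power at rate $\alpha\in(0,1/2]$ tends to

$$2\alpha+\frac{\sin 2\pi\alpha}{\pi}\quad(d=2),\qquad\qquad 1-(1-2\alpha)^3\quad(d=3).$$

At $\alpha=0.05$ these values are $0.198$ and $0.271$. The density rule has power one. The K-transform and center-outward rules of $\mu$ are radial, and so have power zero.

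## 4. Squares, spirals and bananas in $\mathbb R^2$

We now turn to idealized versions of the shapes studied numerically in [5].

**Corollary 4.1 (Hollow square).** *Let $\nu$ be uniform on $D=[0,1]^2$, and let $\mu$ be uniform on the frame $[-\varepsilon,1+\varepsilon]^2\setminus D$. For $\alpha>0$, the supremum of the power subject to $\mu(A)\le\alpha$, over either $\mathcal M$ or $\mathcal G$, equals $\min\{1,4(1+\varepsilon)\alpha\}$.*

For the spiral, let $\xi\ge0$ be any function of period one with $\int_0^1\xi=1$. Let $\vartheta(x)$ be the polar angle, and for $N\ge1$ put

$$\rho(x)=\frac1\pi\,\xi\Big(N\|x\|-\frac{\vartheta(x)}{2\pi}\Big),\qquad x\in B_1.\tag{3}$$

If $\xi$ is concentrated near the integers, the data lie in a thin band about an Archimedean spiral with $N$ turns.

**Corollary 4.2 (Spiral).** *Let $\mu$ have density (3), and let $\nu$ be uniform on $B_1$. Then, whatever the profile $\xi$,*

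$$\nu(A)\le\mu(A)+\frac{11}{\sqrt N}\qquad\text{for every }A\in\mathcal M.$$

Thus any monotone quantile region of probability $1-\alpha$ covers at least a fraction $1-\alpha-11/\sqrt N$ of the disk. The support of $\mu$, meanwhile, can have arbitrarily small area.

It remains to find how much bending a monotone rule can follow. Let $\gamma:[0,\ell]\to\mathbb R^2$ be a unit-speed $C^2$ curve, injective on $[0,\ell)$, with curvature $\kappa$. Let $S$ have a positive density $p$ on $[0,\ell]$, and let $Z$ be a random vector independent of $S$. Let $\mu_n$ be the distribution of

$$\gamma(S)+\varepsilon_nZ,\qquad\varepsilon_n\downarrow0 .$$

Suppose that $\nu$ has a density which is positive on a neighborhood of the curve. The largest fraction of inliers that can be retained while detecting almost all outliers is

$$m^*=\sup\Big\{\limsup_{n\to\infty}\mu_n(A_n^c):\ A_n\in\mathcal R,\ \nu(A_n)\to1\Big\}.$$

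**Theorem 4.3.** *With $I$ ranging over intervals and $E$ over Borel subsets of $[0,\ell]$,*

$$\sup\Big\{P(S\in I):\int_I|\kappa|<\pi\Big\}\ \le\ m^*\ \le\ \sup\Big\{P(S\in E):\int_E|\kappa|\le\pi\Big\}.$$

*The lower bound is achieved with gradients of convex functions. In particular, $m^*=1$ if $\int_0^\ell|\kappa|<\pi$, and $m^*<1$ if $\int_0^\ell|\kappa|>\pi$. If $|\kappa|/p$ is monotone, the two bounds coincide.*

An arc of a parabola, the idealized banana, has $m^*=1$. The uniform distribution on a circle has $m^*=1/2$, in agreement with Theorem 3.5. On an Archimedean spiral with $N$ turns, the curvature decreases outward. If $S$ is uniform, the best rule retains slightly less than the outermost half-turn, and $m^*<1/N$. On a spiral of five turns, full power therefore costs a false alarm rate above 80%.

The threshold involves absolute curvature, unlike the signed condition of [9]. A wavy graph can thus be as hard as a spiral. The threshold is also specific to the plane. For $d\ge3$, Theorem 3.2 with $C$ a ball allows star-shaped quantile regions, and these can surround any $C^2$ curve while having arbitrarily small volume.

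## 5. Conclusion

A rule built on a monotone map cannot flag a set of points without also flagging a widening beam from that set to infinity. We have shown that this fact determines the best ratio of power to false alarms for every pair of densities, and the optimal rule for shells and hollow squares. For data near a plane curve, rules based on the norm of such a map can retain at most $\pi$ of total curvature. The failures reported in [5] are therefore of two kinds. For a thin banana, a better convex function exists. For spirals and hollow squares, no change of convex loss, reference distribution or estimator can remove the difficulty while the rule remains monotone.

## Appendix A: Proof of Theorem 2.2

We use two standard groups of facts throughout the appendices.

**(F1)** [20, Chapter 12]. A monotone map on $\mathbb R^d$ is locally bounded and almost everywhere continuous. It has a maximal monotone set-valued extension, and it is itself maximal if it is continuous. A maximal monotone operator $\mathcal T$ has closed graph and is multivalued only on a null set, and both $\mathcal T$ and $\mathcal T^{-1}$ have convex values. An operator $\mathcal T$ is maximal monotone if and only if $(I+\mathcal T)^{-1}$ is everywhere defined and firmly nonexpansive.

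**(F2)** [3, Propositions 2.6 and 2.11]. For maximal monotone $\mathcal T$, the Yosida approximation $\mathcal T_\delta=(\mathcal T^{-1}+\delta I)^{-1}$ is an everywhere defined, monotone, $1/\delta$-Lipschitz map. As $\delta\downarrow0$, $\|\mathcal T_\delta(x)\|$ increases to $\inf\{\|v\|:v\in\mathcal T(x)\}$, with $\inf\emptyset=\infty$. If $\mathcal T$ is a subdifferential, then $\mathcal T_\delta$ is the gradient of a convex function.

*Step 1: Smoothing.* Call $F$ *regular* if it is smooth and $\langle DF(x)h,h\rangle\ge c\|h\|^2$ for some $c>0$ and all $x,h$. A regular map is injective, proper and a local diffeomorphism, hence a diffeomorphism of $\mathbb R^d$.

Let $A=\{F\notin K\}\in\mathcal M$. Since $K\cap B_j$ increases to $K$, we may assume that $K$ is compact. Choose convex bodies $K_j$ with smooth boundary such that $K\subset K_j\subset K+B_{1/j}$. By passing to parallel bodies, whose boundaries are disjoint, we may arrange that $F^{-1}(\partial K_j)$ is null. Then $\{F\notin K_j\}\to A$.

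Next, mollify $F$ at scale $1/n$ and add $x/n$. This gives regular maps $F_n$ that converge to $F$ almost everywhere, so $\{F_n\notin K_j\}\to\{F\notin K_j\}$. It is therefore enough to treat regular $F$ and smooth $K$.

*Step 2: Decomposition into half-lines.* Let $Q=F^{-1}$, and let $\mathbf n$ be the outer unit normal of $K$. We claim that

$$\Psi(v,s)=Q(v)+s\,\mathbf n(v),\qquad v\in\partial K,\ s>0,\tag{4}$$

is a bijection onto $A$.

If $y=\Psi(v,s)$, strict monotonicity gives $\langle F(y)-v,\mathbf n(v)\rangle>0$, so $y\in A$.

If $\Psi(v,s)=\Psi(v',s')$, convexity of $K$ gives

$$\langle Q(v)-Q(v'),v-v'\rangle=\langle s'\mathbf n(v')-s\,\mathbf n(v),v-v'\rangle\le0 .$$

Hence $v=v'$ and $s=s'$.

Finally, let $y\in A$, and let $P_K$ be the projection onto $K$. By Brouwer's theorem, $v\mapsto P_K(v+y-Q(v))$ has a fixed point $v\in K$. Then $y-Q(v)$ is an outer normal vector to $K$ at $v$. It is nonzero because $F(y)\notin K$. This proves the claim.

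*Step 3: The half-lines spread apart.* Let $M$ be the compression of $DQ(v)$ to the tangent space of $\partial K$, and let $\Sigma=D\mathbf n(v)$. The symmetric part of $M$ is positive definite, and $\Sigma$ is symmetric and positive semidefinite. The Jacobian of $\Psi$ is $J(v,s)=\det(M+s\Sigma)>0$. The inverse of $M+s\Sigma$ also has positive definite symmetric part, so

$$\partial_s\log J(v,s)=\operatorname{tr}\big((M+s\Sigma)^{-1}\Sigma\big)\ge0 .$$

Let $L_{v,t}=\{\Psi(v,s):s>t\}$, and write $J(v,s)=J(v,0)+\int_0^s\partial_tJ(v,t)\,dt$. A change of variables and Fubini's theorem give

$$\int_Aw=\int_{\partial K}\Big[J(v,0)\int_{L_{v,0}}w+\int_0^\infty\partial_tJ(v,t)\Big(\int_{L_{v,t}}w\Big)dt\Big]d\sigma(v).$$

Thus there is a positive $\sigma$-finite measure $\Pi$ on half-lines such that $\int_Aw=\int(\int_Lw)\,\Pi(dL)$ for every integrable $w$.

*Step 4: Exceptional half-lines.* For each fixed $L$, the hypothesis gives $\int_Lw\circ\Gamma\le0$ for almost every rigid motion $\Gamma$. By Fubini's theorem and Step 3, $\int_Aw\circ\Gamma\le0$ for almost every $\Gamma$. This integral is continuous in $\Gamma$, so the inequality holds at the identity. ∎

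## Appendix B: Proof of Lemma 3.1

The approximations in Step 1 of Appendix A can be made with balls when $K$ is a ball, and they turn subgradients of convex functions into gradients. After rescaling, they show that

$$\{\|F\|>r\}\in\overline{\mathcal G}\quad\text{whenever }F\text{ is a Borel subgradient of a finite convex function.}\tag{5}$$

By approximation almost everywhere, we may assume that $u$ is smooth and compactly supported. Put

$$\psi(x)=\sqrt{1+(x_1-u(x'))^2}+M\|x'\|^2,\qquad 2M\ge\sup\|D^2u\|.$$

The function $t\mapsto\sqrt{1+t^2}$ is convex with derivative bounded by one, so $\psi$ is convex. Also, $\partial_1\psi$ has the sign of $x_1-u(x')$. Consider the $C^1$ convex functions

$$f_n(x)=x_1+\frac{\psi(x)}n+n\operatorname{dist}(x,B_R)^2 .$$

Outside $B_R$ we have $\|\nabla f_n\|\to\infty$. Inside, $\|\nabla f_n\|^2=1+2\partial_1\psi/n+O(n^{-2})$. Hence, off the graph of $u$, the indicator of $\{\|\nabla f_n\|>1\}$ converges to the indicator of the set in the lemma. Now apply (5). ∎

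## Appendix C: Proof of Theorem 3.2

The assertion about subgradients is (5). For the rest, let $h$ be the support function of $C$. The signed distance to $\partial C$ is the convex $1$-Lipschitz function

$$g(y)=\max_{\|v\|=1}\big(\langle y,v\rangle-h(v)\big).$$

The maximum is attained at $v=\mathbf n(p)$ exactly when $y$ lies on

$$R_p=\{p+s\,\mathbf n(p):s\ge-c(p)\}.$$

These closed half-lines cover $\mathbb R^d$. If $y\in R_p\cap R_{p'}$ is not the endpoint of $R_p$, then for small $t>0$,

$$g(y)-t=g(y-t\,\mathbf n(p))\ge g(y)-t\langle\mathbf n(p),\mathbf n(p')\rangle,$$

and so $p=p'$.

*Proof that $\mathcal G\subset\mathcal N$.* Let $A=\{\|\nabla f\|>1\}$ and $Q=\nabla f^*$. For a large constant $k$, the function $h=f^*+k$ on the unit sphere satisfies $\nabla_S^2h+hI>0$, where $\nabla_S$ is the spherical derivative. It is therefore the support function of a smooth, positively curved body $C$. The boundary point with normal $v$ is

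$$p=\nabla_Sh(v)+h(v)v=Q(v)-\tau(p)\,v,\qquad \tau(p):=\langle Q(v),v\rangle-h(v).$$

By convexity of $f^*$, the maximum defining $g(Q(v))$ is attained at $v$. Hence $Q(v)\in R_p$, that is, $\tau\ge-c$. By (4), $A=A(C,\tau)$.

*Proof that $\mathcal N\subset\overline{\mathcal G}$.* Let $\Omega$ be the complement of $A(C,\tau)$. It meets each $R_p$ in the segment $-c(p)\le s\le\tau(p)$. It is compact, because $g$ and $\tau$ are continuous. Define

$$f(y)=\min\Big\{\sum_i\lambda_ig(x_i):\ y=\sum_i\lambda_ix_i\text{ is a convex combination of points }x_i\in\Omega\Big\},$$

with $f=\infty$ outside the convex hull of $\Omega$. This function is convex and lower semicontinuous, and $f\ge g$ with equality on $\Omega$. So at each point of $\Omega$ it has a subgradient of norm at most one.

Now let $y=p+s\,\mathbf n(p)$ with $s>\tau(p)$. The affine function $\langle\,\cdot-p,\mathbf n(p)\rangle$ lies below $g$ and touches it exactly on $R_p$. If $f(y)=g(y)$, then $y$ would be a convex combination of points of $\Omega\cap R_p$, which is false. Hence $f(y)>g(y)$. With $x=p+\tau(p)\mathbf n(p)$, this gives $f(y)-f(x)>\|y-x\|$. So every subgradient of $f$ at $y$ has norm greater than one.

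By (F2), the sets $\{\|(\partial f)_\delta\|>1\}$ increase to $A(C,\tau)$ as $\delta\downarrow0$. They lie in $\overline{\mathcal G}$ by (5).

*Proof of (1).* The map $(p,s)\mapsto p+s\,\mathbf n(p)$ is injective on $\{s>-c(p)\}$, with positive Jacobian $\prod_i(1+s\kappa_i(p))$. Thus $\int_{A(C,\tau)}w$ is the double integral in (1) with $t=\tau(p)$. This gives "$\le$".

For the converse, choose a Borel function $t_0\ge0$ such that $-c+t_0$ is within $\varepsilon$ of the inner supremum for almost every $p$. Approximate $t_0$ almost everywhere by continuous nonnegative functions. The cut distance $c$ of a smooth boundary is continuous, so these define members of $\mathcal N$. Dominated convergence gives "$\ge$". ∎

## Appendix D: Proofs of Theorem 3.3 and Corollary 3.4

Put $w=q-\Lambda\rho$. Theorem 2.2 shows that statement 3 implies statement 1, and statement 1 trivially implies statement 2.

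Suppose that statement 3 fails. By Fubini's theorem, after a rotation there is $t\in\mathbb R$ such that

$$E=\Big\{x':\int_t^\infty w(x_1,x')\,dx_1>0\Big\}$$

has positive measure. Apply Lemma 3.1 with $u=t$ on $E$ and $u=R$ elsewhere. As $R\to\infty$, the integral of $w$ over the resulting set tends to $\int_E\int_t^\infty w>0$. Hence $\int_Aw>0$ for some $A\in\mathcal G$, and statement 2 fails.

For the corollary, apply Theorem 2.2 to $q-\lambda\rho-\chi$, and use $\int_A\chi\le\int_{\mathbb R^d}\chi$. ∎

## Appendix E: Proof of Theorem 3.5

Lemma 3.1 gives $W_a\in\overline{\mathcal G}$. We construct a function $\chi$ for which Corollary 3.4 is an equality at $W_a$.

Let $\tilde\omega$ equal $\omega$ on $[0,r_0)$, $\omega/2$ on $(r_0,r_1)$, and zero elsewhere. Then

$$H(b)=\int_{\mathbb R}\tilde\omega\big(\sqrt{b^2+s^2}\big)\,ds=2\int_b^{r_1}\frac{\tilde\omega(r)\,r}{\sqrt{r^2-b^2}}\,dr .$$

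The second expression shows that $H$ is continuous. It also shows that the contribution of $(r_0,r_1)$ is nonincreasing in $b$. The first expression and (2) show the same for the contribution of $[0,r_0)$. Since $H(r_0)\le0$, the number $a$ is well defined, and $H\le0$ on $[a,r_0]$. If $a>0$, then $H(a)=0$.

*The function $\chi$ inside the hole.* If $a=0$, put $\chi_0=0$. Otherwise let $k(s)=\tilde\omega(\sqrt{a^2+s^2})$, and let $P_h(s)=h/(\pi(h^2+s^2))$ be the Cauchy density. Define

$$\chi_0(x)=\omega(\|x\|)-\int_{\mathbb R}k(s)P_h(s)\,ds,\qquad h=\sqrt{a^2-\|x\|^2},$$

for $\|x\|<a$, and $\chi_0=0$ elsewhere.

We have $\int k=H(a)=0$. With $s_0=\sqrt{r_0^2-a^2}$, the function $k$ is nonnegative for $|s|<s_0$ and nonpositive for $|s|>s_0$. Therefore

$$\int kP_h=\int k(s)\big(P_h(s)-P_h(s_0)\big)\,ds\ge0 .$$

Also $\int kP_h\le\sup k\le\omega(\|x\|)$ for $\|x\|<a$. Hence

$$0\le\chi_0(x)\le\omega(\|x\|)\qquad\text{for }\|x\|<r_0.\tag{6}$$

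*Its line integrals.* Take a full line at distance $b<a$ from the origin, and put $D=\sqrt{a^2-b^2}$. At position $t$ on the line we have $h=\sqrt{D^2-t^2}$. An elementary integration gives

$$\int_{-D}^{D}\frac{\sqrt{D^2-t^2}}{\pi(D^2+s^2-t^2)}\,dt=1-\frac{|s|}{\sqrt{D^2+s^2}} .$$

Since $\int k=0$, the integral of $\chi_0$ over the line is

$$\int_{-D}^D\omega\big(\sqrt{b^2+t^2}\big)\,dt+\int_{\mathbb R}\frac{k(s)\,|s|}{\sqrt{D^2+s^2}}\,ds=H(b).\tag{7}$$

The last equality follows from the substitution $t^2=D^2+s^2$, under which $a^2+s^2=b^2+t^2$.

*Conclusion.* Let $w=q-\lambda\rho$ and $\chi=\chi_0+w\,\mathbf 1_{\{\|x\|>r_1\}}\ge0$. By (2) and (6), $w-\chi$ is nonnegative in the hole $\{\|x\|<r_0\}$, nonpositive in the shell, and zero outside.

If a half-line $L$ misses the hole, then $\int_L(w-\chi)\le0$. Otherwise $L$ crosses the whole shell on its way out. The integral is then largest when $L$ starts where its line enters the hole. If that line is at distance $b$ from the origin, (7) gives

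$$\int_L(w-\chi)\le H(b)-H(b)\mathbf 1_{\{b<a\}}\le0 .$$

Corollary 3.4 now yields $\int_Aw\le\int\chi$ for all $A\in\mathcal M$. Integrating (7) over the lines parallel to the first axis,

$$\int\chi=\int_{\|x'\|<a}H(\|x'\|)\,dx'+\int_{\|x\|>r_1}w=\int_{W_a}w .\qquad∎$$

## Appendix F: Proofs of Corollaries 4.1 and 4.2

*The square.* Let $L$ have direction $e$ and meet $D$. Its length in $D$ is at most $1/\|e\|_\infty$, and its length in the frame is at least $\varepsilon/\|e\|_\infty$. The frame has area $4\varepsilon(1+\varepsilon)$, so Theorem 3.3 applies with $\Lambda=4(1+\varepsilon)$.

Conversely, for $t\le1$ the well $\{x_1>0,\ 0<x_2<t\}$ has power $t$ and false alarm rate $t/\Lambda$. Together with the exterior of a large disk, it lies in $\overline{\mathcal G}$ by Lemma 3.1. Let $t$ increase to $\min\{1,\Lambda\alpha\}$. ∎

*The spiral.* Consider a line at distance $b>0$ from the origin. Let $s$ be arc length from its closest point, oriented so that $\vartheta$ increases, and put $r=\sqrt{b^2+s^2}$. Along the line, the phase $\Phi=Nr-\vartheta/2\pi$ satisfies

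$$\Phi'=\frac1r\Big(Ns-\frac b{2\pi r}\Big),\qquad \Phi''=\frac b{r^3}\Big(Nb+\frac s{\pi r}\Big).$$

Since $s/r$ is increasing, $\Phi''$ changes sign at most once. Put $\delta=N^{-1/2}+(2\pi N)^{-1}$. Inside the disk, $|\Phi'|\ge\sqrt N$ whenever $|s|\ge\delta$.

Take any interval of the line within the disk. Its part with $|s|<\delta$ contributes at most $2\delta$ to $\int(1-\xi(\Phi))\,ds$. The rest splits into at most three intervals, on each of which $\Phi'$ is monotone and of constant sign. Let $\Xi$ be a primitive of $1-\xi$; its oscillation is at most one. On each of these intervals, the second mean value theorem gives

$$\Big|\int(1-\xi(\Phi))\,ds\Big|=\Big|\int\frac{(\Xi\circ\Phi)'}{\Phi'}\,ds\Big|\le N^{-1/2}.$$

Thus, for almost every half-line,

$$\int_L(q-\rho)\le\eta:=\frac{5+1/\pi}{\pi\sqrt N}.$$

Let $\chi=\eta/\varepsilon$ on $\{1<\|x\|<1+\varepsilon\}$, and zero elsewhere. Every half-line meeting the disk has $\int_L\chi\ge\eta$. Apply Corollary 3.4 with $\lambda=1$, and let $\varepsilon\downarrow0$. This gives $\nu(A)-\mu(A)\le2\pi\eta<11/\sqrt N$. ∎

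## Appendix G: Proof of Theorem 4.3

Write $T=\gamma'=(\cos\theta,\sin\theta)$, so that $\kappa=\theta'$ and $T'=\kappa T^\perp$.

### The lower bound

Let $I$ be a closed interval with $\int_I|\kappa|<\pi$. Choose a $C^1$ function $\beta:I\to(0,\pi)$ with $\beta'<-|\kappa|$, and let $g$ be a primitive of $\cos\beta$. Define the convex function

$$\varphi(v)=\max_{s\in I}\big(\langle\gamma(s),v\rangle-g(s)\big).$$

Fix $v\in B_1$. The $s$-derivative of the expression being maximized is $\psi(s)=\langle T(s),v\rangle-\cos\beta(s)$. At a zero of $\psi$ we have $|\langle T^\perp,v\rangle|\le\sin\beta$, and hence

$$\psi'=\kappa\langle T^\perp,v\rangle+\beta'\sin\beta<0 .$$

So $\psi$ has at most one zero, where it passes from positive to negative, and the maximizer is unique. Consequently $\partial\varphi(v)$ is a single point of $\gamma(I)$ for each $v\in B_1$. For $v=\cos\beta(s)\,T(s)$, that point is $\gamma(s)$.

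Let $F=(\partial\varphi+\delta I)^{-1}$ be the Yosida approximation of $\partial\varphi^*$, which is a convex gradient. Put $\Omega=\{\|F\|\le1\}$. Every point of $\Omega$ lies within $\delta$ of $\gamma(I)$.

By (F2), $\|F(\gamma(s))\|\le c_1:=\max_I|\cos\beta|<1$, and $F$ is $1/\delta$-Lipschitz. So $\Omega$ contains the $(1-c_1)\delta$-neighborhood of $\gamma(I)$. Taking $\delta=\sqrt{\varepsilon_n}$ gives sets $\Omega_n$ with $\nu(\Omega_n)\to0$ and $\liminf\mu_n(\Omega_n)\ge P(S\in I)$.

### The upper bound

*Step 1: Reductions.* Let $\Omega_n=A_n^c=\{\|F_n\|\le r_n\}$ satisfy $\nu(\Omega_n)\to0$. Pass to a subsequence along which $\mu_n(\Omega_n)$ tends to its upper limit. Conditioning on $Z$, we find points $z_n\to0$ with

$$P(\gamma(S)+z_n\in\Omega_n)\ge\mu_n(\Omega_n)-o(1).$$

After translating $\Omega_n$, it suffices to bound $P(\gamma(S)\in\Omega_n)$, given that $|\Omega_n\cap U|\to0$ for a bounded open neighborhood $U$ of the curve.

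We may also assume that $F_n$ is regular and $r_n=1$. To see this, first replace $F_n$ by a Yosida approximation of its maximal extension, which is continuous. Then raise $r_n$ slightly and smooth as in Appendix A, the approximation now being uniform on $U$. By (F1) and (F2), each operation enlarges $\Omega_n\cap U$ and adds arbitrarily little area to it. Finally, rescale $F_n$.

Along a further subsequence, $\mathbf 1_{\Omega_n}\circ\gamma$ converges weak-$*$ in $L^\infty[0,\ell]$ to a function $m$ with $0\le m\le1$. Then $P(\gamma(S)\in\Omega_n)\to\int mp$. We show that $m=0$ almost everywhere outside a set $E$ with $\int_E|\kappa|\le\pi$.

*Step 2: A limiting field of directions.* Let $Q_n=F_n^{-1}$. Using (4), define $G_n=F_n$ on $\Omega_n$, and $G_n(Q_n(v)+sv)=v$ for $\|v\|=1$ and $s>0$. If $v=G_n(y)$ and $v'=G_n(y')$, then

$$\langle y-y',v-v'\rangle\ge\langle Q_n(v)-Q_n(v'),v-v'\rangle\ge c_n\|v-v'\|^2$$

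for some $c_n>0$. So $G_n$ is monotone and Lipschitz. Also $\|G_n\|\le1$, with equality off $\Omega_n$.

The maps $(I+G_n)^{-1}$ are firmly nonexpansive and move each point by at most one. Along a subsequence they converge locally uniformly. By (F1), the limit is $(I+G)^{-1}$ for a maximal monotone operator $G$ with values in $B_1$. This operator has three properties.

**(a)** *If $x_n\to x$, every cluster point $v$ of $G_n(x_n)$ lies in $G(x)$.* To see this, pass to the limit in $x_n=(I+G_n)^{-1}(x_n+G_n(x_n))$. It follows that $G(x)\ne\emptyset$, that $G_n\to G$ almost everywhere, and that $G$ is a single unit vector at almost every point of $U$.

**(b)** *For $x\in U$, every exposed point $v$ of $G(x)$ is a unit vector.* Let the direction $e$ expose $v$. Approach $x$ from the limiting direction $e$, through points where $G$ is a unit vector. Any limit $v'$ of these unit vectors lies in $G(x)$, and monotonicity gives $\langle v'-v,e\rangle\ge0$. So $v'=v$.

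**(c)** *If $v\in G(x)$ is a unit vector, then $G(x+tv)=\{v\}$ for $t>0$.* Indeed, any $v'\in G(x+tv)$ satisfies $\langle v',v\rangle\ge1$ and $\|v'\|\le1$.

*Step 3: Three kinds of points on the curve.* Let $M=\max|\kappa|$. For $s<s'$, the vector $(\gamma(s')-\gamma(s))/(s'-s)$ is within $M(s'-s)/2$ of both $T(s)$ and $T(s')$. Monotonicity therefore gives

$$\langle v,T(s)\rangle+Ms\le\langle v',T(s')\rangle+Ms'\qquad\text{for }v\in G(\gamma(s)),\ v'\in G(\gamma(s')).$$

So, for all but countably many $s$, the set $\langle G(\gamma(s)),T(s)\rangle$ is a single number $\cos\beta(s)$, with $\beta(s)\in[0,\pi]$. Moreover, $\cos\beta$ is differentiable almost everywhere.

For such $s$, the set $G(\gamma(s))$ is a convex subset of a chord of the unit disk perpendicular to $T(s)$. By (b), $s$ lies in one of three Borel sets:

- $E_1$, where $0<\beta<\pi$ and $G(\gamma(s))$ is the whole chord, with endpoints at the angles $\theta\pm\beta$;
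- $E_2$, where $G(\gamma(s))$ is a single unit vector not parallel to $T(s)$;
- $E_3$, where $G(\gamma(s))$ is $\{T(s)\}$ or $\{-T(s)\}$.

*Step 4: $\int_{E_1}|\kappa|\le\pi$.* Since $G$ is single-valued almost everywhere, the convex set $G^{-1}(v)$ has empty interior for all but countably many unit vectors $v$. For such $v$, property (c) shows that $G^{-1}(v)$ lies in a line parallel to $v$, and that $G$ is multivalued at no more than one of its points. Hence almost every unit vector is an endpoint of at most one of the chords $G(\gamma(s))$, $s\in E_1$.

The area formula [12, 3.1.8 and 3.2.5] says that, on a measurable set where a function of one variable is differentiable, the integral of the absolute derivative equals the length of the image counted with multiplicity. Applying it to the two endpoints gives

$$2\int_{E_1}|\kappa|\le\int_{E_1}|\theta'+\beta'|+\int_{E_1}|\theta'-\beta'|\le2\pi .$$

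*Step 5: $\kappa=0$ almost everywhere on $E_3$.* Suppose not. After reversing the orientation if necessary, the set $E_3^+=\{s:G(\gamma(s))=\{T(s)\}\}$ has a density point at which $\kappa\neq0$. Shift the parameter and apply an isometry so that this point is $s=0$, with $\gamma(0)=0$, $\theta(0)=0$ and $\kappa_0=\kappa(0)>0$.

Let $y=(0,\eta)$ with $\eta\downarrow0$. By (b), we can choose a unit vector $v=(\cos a,\sin a)\in G(y)$. Closedness of the graph gives $a\to0$, and monotonicity between $y$ and the origin gives $a\ge0$. Since $0$ is a density point, there are $s\in E_3^+$ with

$$s=(1+o(1))\max\big\{2a/\kappa_0,\ \sqrt{\eta/\kappa_0}\big\}.$$

Then $a=O(s)$ and $\eta=O(s^2)$. Taylor's formula gives

$$\langle T(s)-v,\gamma(s)-y\rangle=\frac{a^2-\kappa_0^2s^2}2\,s+(\kappa_0s-a)\Big(\frac{\kappa_0s^2}2-\eta\Big)+o(s^3).$$

The right-hand side equals

$$-(\kappa_0s-a)\Big(\frac{as}2+\eta\Big)+o(s^3).$$

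By the choice of $s$, we have $\kappa_0s-a\ge(\frac12-o(1))\kappa_0s$ and $as/2+\eta\ge(\frac14-o(1))\kappa_0s^2$. The inner product is therefore negative for small $\eta$, contradicting monotonicity.

*Step 6: $m=0$ almost everywhere on $E_2$.* Let $s_0\in E_2$ be a Lebesgue point of $m$ such that $x_0=\gamma(s_0)$ is not an endpoint of the curve. Write $G(x_0)=\{v_0\}$, and let $V$ be the disk of radius $2\eta$ about $x_0$. By (a),

$$\delta(\eta):=\limsup_n\,\sup_V\|G_n-v_0\|\longrightarrow0\qquad\text{as }\eta\downarrow0 .$$

For small $\eta$, the curve cuts $V$ into two pieces. Let $V^-$ be the piece whose outer normal $\mathbf n$ along the curve satisfies $\langle v_0,\mathbf n\rangle\ge2c_0$, where $c_0>0$ does not depend on $\eta$. Put

$$\zeta(x)=\min\{1,(2-\|x-x_0\|/\eta)_+\},\qquad u_k=\min\{1,(1-k(\|F_n\|-1))_+\}.$$

The functions $u_k$ decrease to $\mathbf 1_{\Omega_n}$ as $k\to\infty$. They satisfy $\langle\nabla u_k,F_n\rangle\le0$, because $\langle DF_n\,F_n,F_n\rangle\ge0$.

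Apply the divergence theorem to $\zeta u_kF_n$ on $V^-$, and let $k\to\infty$. Since $F_n=G_n$ on $\Omega_n$, and $\operatorname{div}G_n\ge0$ almost everywhere, we obtain

$$\int_{\gamma\cap\Omega_n}\zeta\,\langle G_n,\mathbf n\rangle\le\int_V\zeta\operatorname{div}G_n+\frac{|\Omega_n\cap V|}{\eta}.$$

The last term tends to zero as $n\to\infty$. For the other term,

$$\int_V\zeta\operatorname{div}G_n=-\int_V\langle\nabla\zeta,G_n-v_0\rangle\le4\pi\eta\sup_V\|G_n-v_0\| .$$

Take $\eta$ so small that $\delta(\eta)<c_0$, and let $n\to\infty$. Then

$$c_0\int_{s_0-\eta}^{s_0+\eta}m\le4\pi\eta\,\delta(\eta).$$

Dividing by $\eta$ and letting $\eta\downarrow0$ gives $m(s_0)=0$.

Steps 4–6 show that $E=E_1\cup\{\kappa=0\}$ has the property required in Step 1. This proves the upper bound.

### The remaining assertions

If $\int_0^\ell|\kappa|<\pi$, take $I=[0,\ell]$ in the lower bound.

If $\int_0^\ell|\kappa|>\pi$, every admissible $E$ omits a set of length at least $(\int_0^\ell|\kappa|-\pi)/M$. Since $p>0$, the probability of such a set is bounded away from zero, so $m^*<1$.

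If $|\kappa|/p$ is monotone, the classical Neyman–Pearson lemma shows that an optimal $E$ is an interval starting at the end where this ratio is smaller. Shortening it slightly at its other end makes its total curvature less than $\pi$. Hence the two bounds agree. ∎
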